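\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof of marine riser stabilization]
{A short proof of finite-parameter stabilization of the marine riser
model, with a corrected decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Kalantarov, Namazov and Titi that
the clamped marine riser equation with damping $bu_t|u_t|^p$ is globally
stabilized by a finite-volume feedback, when the mesh is fine enough and
the gain is large enough. The proof differentiates one bounded quotient
and shows that the energy is $O(t^{-2/p})$ for every $p>0$. This contains
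their stated rate $t^{-(p+1)/(p+2)}$ when $p\le(1+\sqrt{17})/2$. For every
larger $p$ we prove that the stated rate is false. In fact, under the same
conditions on the controller, the exponent $2/p$ cannot be increased for
any $p\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

We consider the marine riser equation with a feedback control term,
\begin{equation}\label{eq}
mu_{tt}+ku_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+bu_t|u_t|^p=-\mu Pu,
\quad x\in(0,L),\ t>0,
\end{equation}
under the clamped boundary conditions
\begin{equation}\label{bc}
u(0,t)=u_x(0,t)=u(L,t)=u_x(L,t)=0,\quad t>0.
\end{equation}
The mass density $m$, the rigidity $k$, the drag coefficient $b$ and the
gain $\mu$ are positive, $\gamma\in\R$ is the Coriolis parameter, and
$p\ge0$. The effective tension $a\in C^1[0,L]$ satisfies $a(x)\ge-a_0$
with $a_0\ge0$. The controller uses only the averages of $u$ over the $N$
consecutive intervals $J_1,\dots,J_N$ of length $h=L/N$:
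\[
P\phi:=\sum_{j=1}^N\overline\phi_j\chi_{J_j},\qquad
\overline\phi_j:=\frac1h\int_{J_j}\phi(x)\,dx.
\]

Without control and with $p=1$, the equation describes the transverse
motion of a pipe that joins an offshore platform to the sea floor. K\"ohl
\cite{Ko} proved stability for positive tension, and Kalantarov and Kurt
\cite{KaKu} obtained polynomial decay when $a_0$ is small. Stronger
compression can destroy stability. Following the finite-parameter feedback
scheme of Azouani and Titi \cite{AzTi}, it was restored in \cite{AKN} by a
controller that uses finitely many Fourier modes.

The finite-volume controller in \eqref{eq} was studied by Kalantarov,
Namazov and Titi. Their main result \cite[Theorem 3.2]{KNT} assumes that
$p\ge1$ and
\begin{equation}\label{old}
h\le\sqrt{\lambda_1}\min\Big\{\frac k{2a_0},\frac k{\sqrt{2a_0}},
\frac{D_0}{2a_0}\Big\},\qquad
\mu\ge a_0^2\max\Big\{\frac1k,\frac1{D_0}\Big\},
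\end{equation}
where $\lambda_1=\pi^2/L^2$ and $D_0\in[k/2,k]$ is an explicit constant.
It asserts that the zero state is globally asymptotically stable, and that
\begin{equation}\label{claim}
\|u_t(t)\|^2+\|u_{xx}(t)\|^2\le C_0\,t^{-(p+1)/(p+2)},\quad t>0,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(0,L)$ and $C_0$ does not depend on
$t$.

For wave equations with the same damping, the bound $E(t)=O(t^{-2/p})$ for
the energy is classical. The shortest proofs known to us use Nakao's
difference inequality \cite{Na}, an integral inequality \cite{Kom}, or the
perturbed energy $E+\varepsilon E^{p/2}(u,u_t)$ of Haraux and Zuazua
\cite{HZ}; see \cite{GGH,HT} for recent versions of the last method, which
is the closest to ours. There one shows that the perturbed energy is
equivalent to $E$, takes $\varepsilon$ small enough to absorb the error
terms, and solves a nonlinear differential inequality. We keep the usual
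multipliers $u$ and $u_t$ but omit these three steps. The quotient
$\theta=m(u,u_t)/E$ is bounded, and for $p>0$ it satisfies
\[
\theta'\le-1+\mathrm{const}\cdot\big(E^{-p/2}\big)'.
\]
One integration gives the decay rate.

Throughout the paper we assume only that
\begin{equation}\label{H}
2a_0^2h^2\le k^2\lambda_1\qquad\text{and}\qquad 2k\mu\ge a_0^2.
\end{equation}
These conditions follow from \eqref{old} and do not involve $\gamma$. Put
$p_*:=(1+\sqrt{17})/2\approx2.56$. Under \eqref{H} we obtain the following
results.

\begin{itemize}
\item For every $p>0$ the zero state is globally asymptotically stable and
the energy is $O(t^{-2/p})$. In particular \eqref{claim} holds for
$0<p\le p_*$. In the physical case $p=1$ the rate improves from $t^{-2/3}$
to $t^{-2}$.
\item For $p=0$ the same computation gives exponential decay, and so
recovers \cite[Theorem 4.1]{KNT}.
\item For $p\ge2$, a solution with generic data in
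$(H^4\cap H_0^2)\times H_0^2$ obeys no bound $E(t)=O(t^{-\alpha})$ with
$\alpha>2/p$. Hence \eqref{claim} is false for every $p>p_*$, even if
$C_0$ may depend on the solution.
\end{itemize}

Thus \cite[Theorem 3.2]{KNT} cannot be proved exactly as printed. We prove
its stability assertion in full, and its rate for every $p\ge1$ for which
that rate is true.

Section 2 contains the one inequality that we need for the controller. The
stabilization theorem is proved in Section 3, and linear damping is
treated in Section 4. Section 5 shows that the correction of the rate is
necessary; it is not used in the proof of stabilization.

\section{Preliminaries}

We write $(\cdot,\cdot)$ for the inner product of $L^2(0,L)$ and
$\|\cdot\|_q$ for the norm of $L^q(0,L)$. The letter $C$ stands for
positive constants that depend only on $m,k,b,\gamma,p$ and $L$. Besides
the inequalities of H\"older and Young, we use those of Poincar\'e and
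Sobolev,
\begin{equation}\label{PS}
\lambda_1\|v\|^2\le\|v_x\|^2,\qquad \|v\|_\infty\le\sqrt L\,\|v_x\|,
\qquad v\in H_0^1(0,L).
\end{equation}
We group the bending, tension and control terms into the symmetric
operator $\Lambda\phi:=k\phi_{xxxx}-(a\phi_x)_x+\mu P\phi$. Since $P$ is
an orthogonal projection in $L^2(0,L)$, the quadratic form of $\Lambda$ is
\[
Q(\phi):=k\|\phi_{xx}\|^2+\int_0^La(x)\phi_x^2\,dx+\mu\|P\phi\|^2,
\qquad\phi\in H_0^2(0,L).
\]
The next lemma condenses estimates from \cite{AzTi,KNT}. It is the only
place where \eqref{H} enters.

\begin{lemma}\label{coer}
If \eqref{H} holds, then $Q(\phi)\ge\frac k4\|\phi_{xx}\|^2$ for all
$\phi\in H_0^2(0,L)$.
\end{lemma}

\begin{proof}
On $J_j$ we have
$|\phi-\overline\phi_j|^2\le(\int_{J_j}|\phi_x|\,dx)^2\le
h\int_{J_j}\phi_x^2\,dx$. Hence
$\|\phi-P\phi\|^2\le h^2\|\phi_x\|^2\le h^2\lambda_1^{-1}\|\phi_{xx}\|^2$,
and \eqref{H} gives
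\begin{align*}
a_0\|\phi_x\|^2=-a_0(\phi,\phi_{xx})
&\le\frac k2\|\phi_{xx}\|^2
 +\frac{a_0^2}{2k}\big(\|\phi-P\phi\|^2+\|P\phi\|^2\big)\\
&\le\frac{3k}4\|\phi_{xx}\|^2+\mu\|P\phi\|^2.\qedhere
\end{align*}
\end{proof}

Consequently $\|(u,v)\|_\HH^2:=Q(u)+m\|v\|^2$ defines a Hilbert norm on
$\HH:=H_0^2\times L^2$ that is equivalent to the usual one.

\section{Stabilization in the case of nonlinear damping}

\subsection*{Solutions}
This subsection is standard. As in \cite{KNT}, a \emph{solution} of
\eqref{eq}--\eqref{bc} is a function with $u,u_t\in L^\infty(0,T;H_0^2)$
for all $T>0$ that satisfies \eqref{eq} in the sense of distributions.
Then $u_{tt}\in L^\infty(0,T;H^{-2})$. Recall that if $v\in L^2(0,T;H_0^2)$
and $v_t\in L^2(0,T;H^{-2})$, then $v\in C([0,T];L^2)$ and
$\frac d{dt}\|v\|^2=2\langle v_t,v\rangle$
\cite[Ch.~III, Lemma 1.2]{Tem}. So the equation may be multiplied by $u_t$
and by $u$, and likewise for the difference of two solutions. As
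$g(s):=bs|s|^p$ is increasing and $(v_x,v)=0$ on $H_0^2$, the
$\HH$-distance between two solutions does not increase. In particular a
solution is determined by its initial data.

For existence, put $U=(u,u_t)$ and write the problem as $U'=AU+G(U)$,
where
\[
A(u,v):=\Big(v,-\frac{\Lambda u+\gamma v_x}m\Big),\qquad
G(u,v):=\Big(0,-\frac{g(v)}m\Big)
\]
are defined on $X:=(H^4\cap H_0^2)\times H_0^2$. The operator $A$ is
skew-symmetric in $\HH$, and $-(A+G)$ is monotone. The equation
$(I-A-G)(u,v)=(f_1,f_2)\in\HH$ reduces to $u=v+f_1$ and
\begin{equation}\label{res}
mv+\Lambda v+\gamma v_x+g(v)=mf_2-\Lambda f_1.
\end{equation}
The left-hand side is a continuous, strictly monotone and coercive map
from $H_0^2$ to $H^{-2}$. Such a map is onto by the Minty--Browder theorem
\cite[Theorem 5.16]{Br2}. Then $\Lambda u\in L^2$, so $(u,v)\in X$ and
$-(A+G)$ is maximal monotone. By the existence theorem for such operators
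\cite[Th\'eor\`eme 3.1]{Br1}, each $U_0\in X$ generates a solution
$S(t)U_0\in X$, which is Lipschitz in $t$ with values in $\HH$ and
satisfies
\begin{equation}\label{reg}
\|(A+G)(S(t)U_0)\|_\HH\le\|(A+G)(U_0)\|_\HH,\quad t\ge0.
\end{equation}
The contractions $S(t)$ extend by continuity to $\HH$. We call the
resulting trajectories \emph{finite-energy solutions}. They include all
solutions, and the decay estimates below pass to them by density.

\subsection*{The decay estimate}
Let $u$ be a solution, with energy
\[
E(t):=\frac m2\|u_t(t)\|^2+\frac12Q(u(t)).
\]
By Lemma \ref{coer} and \eqref{PS},
\begin{equation}\label{ctrl}
\|u_t\|+\|u_{xx}\|+\|u_x\|+\|u\|_\infty\le C\sqrt E.
\end{equation}
Multiplying \eqref{eq} by $u_t$ and by $u$, we get
\begin{align}
E'&=-b\|u_t\|_{p+2}^{p+2},\label{id1}\\
m(u,u_t)'&=-2E+(2mu_t+\gamma u_x,u_t)-b(u_t|u_t|^p,u).\label{id2}
\end{align}
Fix $t>0$ with $E(t)>0$, since otherwise there is nothing to estimate. On
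$[0,t]$ we have $E(t)\le E\le E(0)$, and we set
\[
\theta:=\frac{m(u,u_t)}E,\qquad r:=\frac{\|u_t\|_{p+2}}{\sqrt E}.
\]
Then $|\theta|\le C$ by \eqref{ctrl}, and \eqref{id1} reads
$-E'/E=bE^{p/2}r^{p+2}$. By H\"older's inequality and \eqref{ctrl}, the
last two terms of \eqref{id2} are at most $CEr$ and $CE^{1+p/2}r^{p+1}$.
Therefore
\[
\theta'=\frac{m(u,u_t)'}E-\theta\,\frac{E'}E
\le-2+Cr+CE(0)^{p/2}\big(r^{p+1}+r^{p+2}\big)\le-1+Kr^{p+2},
\]
where the last step is Young's inequality and $K=C(1+E(0)^p)$. We
integrate over $[0,t]$ and use $br^{p+2}=-E'/E^{1+p/2}$:
\begin{equation}\label{key}
t\le C+\frac Kb\int_{E(t)}^{E(0)}\frac{ds}{s^{1+p/2}}.
\end{equation}
For $p>0$ the integral is at most $\frac2pE(t)^{-p/2}$. Since
$E(t)\le E(0)$, it follows that
\[
(1+t)E(t)^{p/2}\le C\big(1+E(0)^p\big).
\]
Thus every solution tends to zero, while $E(t)\le E(0)$ gives Lyapunov
stability. Finally, $\frac2p\ge\frac{p+1}{p+2}$ exactly when
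$p^2-p-4\le0$, that is, when $p\le p_*$. This completes the proof of the
main result.

\begin{theorem}\label{main}
Let $p>0$ and let \eqref{H} hold, as it does under \eqref{old}. Then the
zero state of \eqref{eq}--\eqref{bc} is globally asymptotically stable in
$H_0^2\times L^2$, and every finite-energy solution satisfies
\[
\|u_t(t)\|^2+\|u_{xx}(t)\|^2\le C\big(1+E(0)\big)^2(1+t)^{-2/p},
\quad t\ge0,
\]
where $C$ depends only on $m,k,b,\gamma,p$ and $L$. In particular,
\eqref{claim} holds if $p\le p_*$.
\end{theorem}

\begin{remark}
For the oscillator $mu''+ku=0$, the quotient $\theta$ is a constant
multiple of $\sin2\varphi$, where $\varphi$ is the polar angle of
$(\sqrt k\,u,\sqrt m\,u')$. The proof may therefore be read as the
classical polar-coordinate (Pr\"ufer) argument, carried out with the cross
term of \cite{HZ}.
\end{remark}

\section{Stabilization in the case of linear damping}

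The derivation of \eqref{key} is also valid for $p=0$. In that case $K$
does not depend on the solution, and the integral equals
$\ln(E(0)/E(t))$. Hence $E(t)\le E(0)e^{-b(t-C)/K}$, which gives the next
statement. The hypotheses of \cite[Theorem 4.1]{KNT} imply \eqref{H}, so
that theorem is included.

\begin{theorem}
Let $p=0$ and let \eqref{H} hold. There are $C,\nu>0$, depending only on
$m,k,b,\gamma$ and $L$, such that every finite-energy solution of
\eqref{eq}--\eqref{bc} satisfies
\[
\|u_t(t)\|^2+\|u_{xx}(t)\|^2\le CE(0)e^{-\nu t},\quad t\ge0.
\]
\end{theorem}

\section{Optimality of the exponent for $p\ge2$}

To disprove \eqref{claim} we need a single solution that decays slowly.
For the wave equation, the optimality of $t^{-2/p}$ for a single solution
is a question of Haraux; see the introductions of \cite{HT,Liao}. For wave
equations with a superlinear restoring force, Liao \cite{Liao} proved
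sharpness of the supremum over all initial data, by comparison with an
undamped mode whose amplitude depends on the observation time. We also
compare with an undamped solution, but we apply the comparison to the
difference of two solutions and then use Baire's theorem.

In this section $p\ge2$ and \eqref{H} holds. The argument used for
\eqref{res}, with $g$ omitted, shows that $I-A$ and $I+A$ are onto. So $A$
is skew-adjoint and generates a group $e^{tA}$ of isometries of $\HH$. We
give $X$ the graph norm of $A$, which is equivalent to the norm of
$H^4\times H^2$. Then $e^{tA}$ is also a strongly continuous group of
isometries of $X$.

\begin{lemma}\label{open}
For each $T>0$ the map $S(T):X\to X$ is open.
\end{lemma}

\begin{proof}
Since $p\ge2$, the function $g''$ is locally Lipschitz. The formula
$g(v)_{xx}=g'(v)v_{xx}+g''(v)v_x^2$ and \eqref{PS} show that $G$ maps $X$
into $X$ and is Lipschitz on bounded sets.

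Let $U_0\in X$. Estimate \eqref{reg} bounds $u_t$ in $H_0^2$, hence
$G(S(t)U_0)$ in $X$, and hence $S(t)U_0$ in $X$, say by $R$. By Duhamel's
formula $S(t)U_0$ is continuous in $X$. Let $\ell$ be a Lipschitz constant
of $G$ on the ball of radius $R+1$, and take $V\in X$ with
$d:=\|V-S(T)U_0\|_X<e^{-\ell T}$. Picard iteration in $X$ solves
\[
Z(t)=e^{(t-T)A}V-\int_t^Te^{(t-s)A}G(Z(s))\,ds
\]
backward from $t=T$, for as long as $Z$ stays bounded. By Gronwall's
inequality, $\|Z(t)-S(t)U_0\|_X\le e^{\ell(T-t)}d<1$ as long as $t\ge0$
and $Z$ stays in that ball. So $Z$ does not leave the ball and exists on
$[0,T]$. It belongs to $C([0,T];X)\cap C^1([0,T];\HH)$ and solves
$Z'=AZ+G(Z)$. By uniqueness $V=S(T)Z(0)$, and
$\|Z(0)-U_0\|_X\le e^{\ell T}d$.
\end{proof}

Fix $\alpha>2/p$ and $M>0$. Let $F_{\alpha,M}$ be the set of data in $X$
whose solutions satisfy $E(t)\le Mt^{-\alpha}$ for all $t\ge1$. This set
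is closed, because $S(t)$ is continuous on $\HH$. We show that its
interior is empty.

For data in $F_{\alpha,M}$ and $T\ge1$, H\"older's inequality on
$(0,L)\times(T,2T)$ and \eqref{id1} give
\[
\iint|u_t|^p\le\Big(\iint u_t^2\Big)^{\frac2p}
\Big(\iint|u_t|^{p+2}\Big)^{1-\frac2p}
\le CT^{2/p}E(T)\le CMT^{2/p-\alpha}.
\]
Summing over $T,2T,4T,\dots$, we obtain
\begin{equation}\label{tail}
\int_T^\infty\!\!\int_0^L|u_t|^p\,dx\,dt\le M_1T^{2/p-\alpha},
\end{equation}
where $M_1$ depends neither on $T$ nor on the data in $F_{\alpha,M}$.

Choose $W_0\in X$ with $\|W_0\|_\HH=1$, and let $W=(w,w_t):=e^{tA}W_0$.
The norms of $W(t)$ in $\HH$ and in $X$ are constant. So by \eqref{PS}
there is a number $B$ with $|w_t(x,t)|\le B$ for all $x$ and $t$.

Suppose that $U_0$ is an interior point of $F_{\alpha,M}$, and let
$T\ge1$. By Lemma \ref{open} there are $\varepsilon>0$ and
$\widetilde U_0\in F_{\alpha,M}$ such that
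\[
Y(t)=(y,y_t):=S(t)\widetilde U_0-S(t)U_0
\quad\text{satisfies}\quad Y(T)=\varepsilon W(T).
\]
Let $u$ and $\tilde u$ be the two solutions. Then
$g(\tilde u_t)-g(u_t)=\sigma y_t$, where
\[
0\le\sigma:=\int_0^1g'(u_t+sy_t)\,ds
\le b(p+1)\big(|u_t|^p+|\tilde u_t|^p\big).
\]
Since $A$ is skew-symmetric,
\[
\frac d{dt}\|Y\|_\HH^2=-2\int_0^L\sigma y_t^2\,dx,\qquad
\frac d{dt}\langle Y,W\rangle_\HH=-\int_0^L\sigma y_tw_t\,dx.
\]
Both solutions tend to zero in $\HH$. Integration over $(T,\infty)$
therefore gives $\iint\sigma y_t^2=\varepsilon^2/2$ and
$\iint\sigma y_tw_t=\varepsilon$, with integrals over
$(0,L)\times(T,\infty)$. By the Cauchy--Schwarz inequality and
\eqref{tail},
\[
\varepsilon^2\le\frac{\varepsilon^2}2\,B^2\iint\sigma
\le\varepsilon^2B^2b(p+1)M_1T^{2/p-\alpha}.
\]
After cancelling $\varepsilon^2$, this is false for large $T$.

So each $F_{\alpha,M}$ is closed and nowhere dense. By Baire's theorem,
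the complement of their union over rational $\alpha>2/p$ and integers
$M\ge1$ is a dense $G_\delta$ subset of $X$. Since $E$ is equivalent to
$\|u_t\|^2+\|u_{xx}\|^2$, we arrive at the following result.

\begin{theorem}\label{sharp}
Let $p\ge2$ and let \eqref{H} hold. For all initial data in a dense
$G_\delta$ subset of $(H^4\cap H_0^2)\times H_0^2$, the solution of
\eqref{eq}--\eqref{bc} satisfies
\[
\limsup_{t\to\infty}\,t^\alpha\big(\|u_t(t)\|^2+\|u_{xx}(t)\|^2\big)
=\infty\quad\text{for every }\alpha>2/p.
\]
In particular, if $p>p_*$, these solutions violate \eqref{claim} for every
constant $C_0$.
\end{theorem}

\begin{remark}
The discrepancy with \cite{KNT} arises in the last lines of its Section 3.
There $\int_0^t\|u_t\|^2ds$ is bounded by a multiple of $t^{2/(p+2)}$,
whereas H\"older's inequality gives $t^{p/(p+2)}$. Also, the final bound
is a sum of three powers of $t$, and the one kept in \eqref{claim} is not
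the slowest. With these two points corrected, that argument gives the rate
$t^{-2/(p+2)}$. This agrees with \eqref{claim} only at $p=1$, and Theorem
\ref{main} improves on it for every $p>0$.
\end{remark}

\begin{remark}
Theorem \ref{sharp} concerns the exponent only. We do not claim a
pointwise lower bound $E(t)\ge ct^{-2/p}$, nor optimality for $p<2$.
\end{remark}

\end{document}
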